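\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\kd}{k_{\rm d}}
\newcommand{\vmax}{v_{\rm max}}
\newcommand{\amin}{a_{\rm min}}
\newcommand{\Dst}{D_{\rm st}}
\newcommand{\Dsf}{D_{\rm sf}}
\newcommand{\ksf}{\kappa_{\rm sf}}
\newcommand{\he}{h_{\rm e}}

\title{A Short Proof of Sufficient Conditions for Safe Connected Cruise Control with Response Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Connected cruise control (CCC) lets an automated vehicle respond to several vehicles ahead, and its gains must be chosen so that a safe time headway is kept despite the lag of the vehicle's response.
Chen, Orosz, and Molnar found sufficient conditions on these gains for a first-order lag.
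They assumed forward motion, bounded speed differences, bounded braking of the preceding vehicle, and a range policy more cautious than the safety criterion.
In this paper, we give a short, self-contained proof of their theorem under the same assumptions.
We show that the barrier function and its extension are the two states of a positive linear system.
The lower bound on the distance gain makes the input of this system nonnegative, and the upper bound makes an off-diagonal coefficient nonnegative.
Nagumo's theorem, control barrier function theory, and calculations on the boundary of the safe set are not needed.
The proof also covers feedback of bounded accelerations, and it relaxes the upper bound when the range policy gradient is below the inverse of the safe time headway.
\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ireless} communication allows a connected automated vehicle (CAV) to react to traffic that its own sensors cannot see.
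{\em Connected cruise control} (CCC) uses this information by feeding back the speeds~\cite{zhang2016}, and possibly the accelerations~\cite{ge2014}, of several vehicles ahead.
Whether the CAV then keeps a safe distance depends on the feedback gains, so explicit conditions on these gains are useful for design.

Such conditions were first drawn as {\em safety charts} in~\cite{he2018}.
For models without lag, they were developed further with control barrier functions (CBFs) and Nagumo's theorem~\cite{nagumo1942}, considering one vehicle ahead~\cite{molnar2023}, several vehicles ahead~\cite{chen2024itsc}, and pairs of CAVs~\cite{zhao2024}.
Chen, Orosz, and Molnar~\cite{chen2024lag} included a first-order lag in the CAV's dynamics.
Their main safety result~\cite[Thm.~3]{chen2024lag} guarantees a safe time headway, under bounds on the motion of the vehicles, if the distance gain lies in an explicit interval.
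Its proof, the only one known to us, constructs a safe input from an extended CBF, compares it with CCC on part of the boundary of the safe set, and applies a version of Nagumo's theorem for the intersection of two sets.

Positivity offers another route to safety.
A linear system with nonnegative off-diagonal coefficients and nonnegative input keeps its states nonnegative~\cite{farina2000}.
This classical fact underlies vector barrier certificates~\cite{sogokon2018}.
It is closely related to exponential CBFs~\cite{nguyen2016}, which for relative degree two impose an overdamped second-order inequality on the barrier function; see also~\cite{moon2026}.
In car following, input-output positivity was used to design collision-free controllers in~\cite{lunze2019,liu2023}.
Recently, invariance for a linear controller without lag was proved in~\cite{theodosis2026} by estimating the squared constraint violations instead of using Nagumo's theorem.

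We apply the positivity idea of these works to the theorem of~\cite{chen2024lag}, with the following contributions:
\begin{itemize}
\item We prove~\cite[Thm.~3]{chen2024lag} in full from one linear differential inequality for the barrier function.
The inequality does not presuppose that the state is safe, so no boundary analysis is required.
As in~\cite{chen2024lag}, we assume forward motion, bounded speed differences, bounded braking ahead, and a range policy more cautious than the safety criterion.
\item We obtain the version with feedback of bounded accelerations~\cite[Thm.~4]{chen2024lag} by changing one line, and we find the lag at which the interval of gains disappears~\cite[Cor.~3]{chen2024lag} without case distinctions.
\item The same proof multiplies the upper end of this interval by ${\ksf/\kappa \geq 1}$, where $1/\ksf$ is the safe time headway and $\kappa$ is the range policy gradient.
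\end{itemize}

Section~\ref{sec:ccc} describes the vehicle and its controller.
Section~\ref{sec:background} defines safety and recalls the positivity lemma.
Section~\ref{sec:safe} states the safety conditions and compares the two proofs, and Section~\ref{sec:concl} concludes.
All proofs are given in the Appendix.

\section{Connected Cruise Control}
\label{sec:ccc}

We use the model of~\cite{chen2024lag}.
A CAV with speed $v_0$ and acceleration $a_0$ travels at distance $D_0$ behind a vehicle with speed $v_1$ and acceleration $a_1$.
It realizes the command $u_0$ with lag ${\xi>0}$:
\begin{equation}
\begin{aligned}
\dot D_0 &= v_1-v_0, & \qquad \dot v_0 &= a_0,\\
\xi\dot a_0 &= u_0-a_0, & \dot v_1 &= a_1.
\end{aligned}
\label{eq:system}
\end{equation}
The state is ${x=[\,D_0\ \ v_0\ \ a_0\ \ v_1\,]^\top}$.
The CAV also receives the speeds $v_k$ of vehicles farther ahead, whose indices ${k>1}$ form a finite, possibly empty, set $\Phi$.
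The CCC law is:
\begin{equation}
\kd(x)=A\big(V(D_0)-v_0\big)+\!\!\sum_{k\in\{1\}\cup\Phi}\!\! B_k\big(W(v_k)-v_0\big),
\label{eq:ccc}
\end{equation}
with gains $A$, $B_k$ and the range and speed policies:
\begin{equation}
\begin{aligned}
V(D)&=\min\{\kappa(D-\Dst),\vmax\},\\
W(v)&=\min\{v,\vmax\}.
\end{aligned}
\label{eq:policies}
\end{equation}
Here ${\kappa>0}$ is the range policy gradient, $\Dst$ is the standstill distance, and $\vmax$ is the speed limit.

No model of the other drivers is needed, and we treat their speeds and accelerations as locally integrable signals.
Solutions of~\eqref{eq:system} are locally absolutely continuous on an interval $[0,T)$, ${T\leq\infty}$.
Relations that contain derivatives or external signals are understood almost everywhere, so $a_1$ may jump.

\section{Background on Safety and Positive Systems}
\label{sec:background}

Given a safe standstill distance $\Dsf$ and a safe time headway $1/\ksf$, the barrier function of~\cite{chen2024lag} and its extension~\cite{nguyen2016,xiao2019} with parameter ${\gamma>0}$ are:
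\begin{equation}
\begin{aligned}
h(x)&=\ksf(D_0-\Dsf)-v_0,\\
\he(x)&=\ksf(v_1-v_0)-a_0+\gamma h(x).
\end{aligned}
\label{eq:h}
\end{equation}
Along solutions of~\eqref{eq:system} we have ${\he=\dot h+\gamma h}$.
These functions define the sets:
\begin{equation}
\mathcal S=\{x: h(x)\geq0\},\qquad \mathcal S_{\rm e}=\{x:\he(x)\geq0\}.
\end{equation}
A solution is {\em safe} w.r.t.\ ${\mathcal S\cap\mathcal S_{\rm e}}$ if ${x(0)\in\mathcal S\cap\mathcal S_{\rm e}}$ implies ${x(t)\in\mathcal S\cap\mathcal S_{\rm e}}$ for all ${t\in[0,T)}$.

Thus, safety means that the pair $(h,\he)$ stays in the nonnegative quadrant.
Our only tool is the following textbook fact, in which inequalities between vectors hold entrywise.
Its short proof is recalled in Appendix~\ref{app:lemma}.

\begin{lemma}[see~\cite{farina2000}]
\label{lem:positive}
{\itshape
Let $M$ be a constant square matrix with nonnegative off-diagonal entries, and let $z$ be locally absolutely continuous on $[0,T)$ with ${\dot z=Mz+b(t)}$.
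If ${z(0)\geq0}$ and ${b\geq0}$, then ${z(t)\geq0}$ for all ${t\in[0,T)}$.
}
\end{lemma}

\section{Safe Connected Cruise Control}
\label{sec:safe}

We first state the conditions on the gains, and then explain why their proof becomes shorter.

\subsection{Safe Choices of Gains}

We use the abbreviations:
\begin{equation}
\begin{gathered}
c=1-\xi\ksf,\qquad \theta=\kappa/\ksf,\qquad \Delta=\Dst-\Dsf,\\
\bar A=\gamma(c-\xi\gamma),\qquad N_1=|c\ksf-B_1|+\sum_{k\in\Phi}B_k.
\end{gathered}
\label{eq:notation}
\end{equation}

\begin{theorem}
\label{thm:main}
{\itshape
Let ${\xi,\gamma,\bar v,\amin>0}$, ${\Dst>\Dsf}$, ${\ksf\geq\kappa>0}$, and let the gains ${A\geq0}$ and ${B_k\geq0}$, ${k\in\{1\}\cup\Phi}$, satisfy:
\begin{equation}
\frac{N_1\bar v+\xi\ksf\amin}{\kappa\Delta}\leq A\leq\frac{\bar A}{\theta}.
\label{eq:region}
\end{equation}
Consider a solution of~\eqref{eq:system} with ${u_0=\kd(x)}$ from~\eqref{eq:ccc}, along which ${a_1\geq-\amin}$ and:
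\begin{equation}
v_0\geq0,\qquad |v_k-v_0|\leq\bar v,\quad \forall k\in\{1\}\cup\Phi.
\label{eq:speeds}
\end{equation}
Then this solution is safe w.r.t.\ ${\mathcal S\cap\mathcal S_{\rm e}}$.
}
\end{theorem}

\begin{remark}
\label{rem:original}
Theorem~3 of~\cite{chen2024lag} has the same assumptions, lower bound, and conclusion, while its upper bound is:
\begin{equation}
A\leq\frac{(1-\xi\ksf)^2}{4\xi}-\xi\bigg(\gamma-\frac{1-\xi\ksf}{2\xi}\bigg)^2=\bar A.
\label{eq:original}
\end{equation}
Since ${\theta A\leq A}$, this implies the upper bound in~\eqref{eq:region}.
Hence Theorem~\ref{thm:main} contains that result for every ${\gamma>0}$, and the two coincide when ${\kappa=\ksf}$.
\end{remark}

For large lags, the interval~\eqref{eq:region} is empty regardless of the other gains and of $\gamma$.

\begin{corollary}
\label{cor:lag}
{\itshape
Let ${\xi,\bar v,\amin,\Delta>0}$ and ${\ksf\geq\kappa>0}$.
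Condition~\eqref{eq:region} holds for some nonnegative gains and some ${\gamma>0}$ if and only if:
\begin{equation}
\xi\leq\xi^\ast=\frac{1}{\ksf+2\sqrt{\amin/\Delta}}.
\label{eq:newlag}
\end{equation}
If its upper bound is replaced by~\eqref{eq:original}, the threshold becomes the critical lag of~\cite[Cor.~3]{chen2024lag}:
\begin{equation}
\xi_{\rm cr}=\frac{1}{\ksf+2\sqrt{\ksf\amin/(\kappa\Delta)}}.
\label{eq:oldlag}
\end{equation}
}
\end{corollary}

\noindent Appendices~\ref{app:main} and~\ref{app:lag} prove Theorem~\ref{thm:main} and Corollary~\ref{cor:lag}.

\begin{remark}
Both thresholds describe when a sufficient condition can be met, and we do not claim that larger lags are always unsafe.
The examples in~\cite{chen2024lag} use ${\kappa=\ksf=0.6\,{\rm s}^{-1}}$, ${\amin=7\,{\rm m/s^2}}$, and ${\Delta=4\,{\rm m}}$, which give ${\xi^\ast=\xi_{\rm cr}\approx0.31\,{\rm s}}$.
Changing $\kappa$ to ${0.3\,{\rm s}^{-1}}$ lowers $\xi_{\rm cr}$ to about ${0.23\,{\rm s}}$ and leaves $\xi^\ast$ unchanged.
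Thus, for ${\kappa<\ksf}$, safe gains exist beyond $\xi_{\rm cr}$.
\end{remark}

The CAV may also respond to the accelerations $a_k$ of the vehicles ahead, with gains $C_k$ of either sign~\cite{ge2014}:
\begin{equation}
u_0=\kd(x)+\sum_{k\in\{1\}\cup\Phi}C_ka_k.
\label{eq:acc}
\end{equation}

\begin{theorem}
\label{thm:acc}
{\itshape
Let ${\xi,\gamma,\bar v,\bar a>0}$, ${\Dst>\Dsf}$, ${\ksf\geq\kappa>0}$, and let the gains ${A\geq0}$, ${B_k\geq0}$, ${C_k\in\mathbb R}$, ${k\in\{1\}\cup\Phi}$, satisfy:
\begin{equation}
\frac{N_1\bar v+N_2\bar a}{\kappa\Delta}\leq A\leq\frac{\bar A}{\theta},
\label{eq:regionacc}
\end{equation}
where ${N_2=|\xi\ksf-C_1|+\sum_{k\in\Phi}|C_k|}$.
Then every solution of~\eqref{eq:system},~\eqref{eq:acc} that obeys~\eqref{eq:speeds} and ${|a_k|\leq\bar a}$ for all ${k\in\{1\}\cup\Phi}$ is safe w.r.t.\ ${\mathcal S\cap\mathcal S_{\rm e}}$.
}
\end{theorem}

\noindent This is proved in Appendix~\ref{app:acc}.
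By the argument of Remark~\ref{rem:original}, it contains~\cite[Thm.~4]{chen2024lag}.

\subsection{Comparison with the Boundary Argument}

The proof of Theorem~\ref{thm:main} rests on the inequality:
\begin{equation}
\xi\ddot h+c\dot h+\theta Ah\geq0.
\label{eq:oscillator}
\end{equation}
In mechanical terms, $h$ is the displacement of a mass $\xi$ with damping $c$ and stiffness $\theta A$ under a nonnegative force.
The lower bound in~\eqref{eq:region} gives the sign of the force.
The upper bound can be met with some ${\gamma>0}$ exactly when this oscillator is at least critically damped.
Lag adds mass and removes damping, which explains the threshold in Corollary~\ref{cor:lag}.

Two elementary estimates are taken from~\cite{molnar2023,chen2024lag}: the saturations in~\eqref{eq:policies} are dropped, and the external signals are replaced by their worst cases.
The difference lies in the distance term.
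The calculation in~\cite{chen2024lag} amounts to:
\begin{equation*}
V(D_0)-v_0\leq h-\kappa\Delta-(\ksf-\kappa)(D_0-\Dsf).
\end{equation*}
The last term is discarded using ${D_0\geq\Dsf}$, which is deduced from ${h\geq0}$, the very property whose persistence is in question.
Nagumo's theorem makes this legitimate.
We use instead:
\begin{equation*}
V(D_0)-v_0\leq\theta h-\kappa\Delta-(1-\theta)v_0,
\end{equation*}
where the sign of the last term is known from the assumptions.
Therefore~\eqref{eq:oscillator} holds whatever the signs of $h$ and $\he$, and it can simply be integrated.

This removes Nagumo's theorem, its extension to ${\mathcal S\cap\mathcal S_{\rm e}}$, the gradient conditions, the safe input with its auxiliary parameter, and the elimination of variables on ${\he=0}$.
Moreover, the bounds on speeds and accelerations are used only along the solution considered, so no invariance theorem for time-varying or constrained systems has to be invoked.

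\section{Conclusions}
\label{sec:concl}

We proved the sufficient conditions of~\cite{chen2024lag} for safe connected cruise control with first-order lag, under the original assumptions, by writing the barrier function and its extension as the states of a positive linear system.
Each of the two bounds on the distance gain fixes one sign in this system.
The argument includes acceleration feedback and allows larger gains and lags when ${\kappa<\ksf}$.
Input limits and pure time delays in the CAV's response lie outside the model and remain to be addressed.

\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:positive}}
\label{app:lemma}

\begin{proof}
Choose $\lambda$ so that all entries of ${M+\lambda I}$ are nonnegative.
By the exponential series, ${e^{Mt}=e^{-\lambda t}e^{(M+\lambda I)t}}$ has nonnegative entries for ${t\geq0}$.
Hence:
\begin{equation*}
z(t)=e^{Mt}z(0)+\int_0^t e^{M(t-s)}b(s)\,{\rm d}s\geq0. \qedhere
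\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
By~\eqref{eq:system}, ${\dot h=\ksf(v_1-v_0)-a_0}$ and ${\xi\ddot h=\xi\ksf a_1+ca_0-u_0}$, so $a_0$ cancels in:
\begin{equation}
\xi\ddot h+c\dot h=\xi\ksf a_1+c\ksf(v_1-v_0)-u_0.
\label{eq:identity}
\end{equation}
Since ${v_0\geq0}$ and ${\theta\leq1}$, we have:
\begin{equation}
V(D_0)-v_0\leq\kappa(D_0-\Dst)-\theta v_0=\theta h-\kappa\Delta.
\label{eq:range}
\end{equation}
Insert~\eqref{eq:ccc} into~\eqref{eq:identity}.
The gains are nonnegative, so~\eqref{eq:range}, ${W(v_k)\leq v_k}$, and~\eqref{eq:speeds} give:
\begin{equation}
w:=\xi\ddot h+c\dot h+\theta Ah\geq A\kappa\Delta-N_1\bar v+\xi\ksf a_1.
\label{eq:force}
\end{equation}
Thus ${w\geq0}$, by ${a_1\geq-\amin}$ and the lower bound in~\eqref{eq:region}.
The relation ${\he=\dot h+\gamma h}$ and the definition of $w$ read:
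\begin{equation}
\frac{\rm d}{{\rm d}t}\begin{bmatrix}h\\ \he\end{bmatrix}
=\begin{bmatrix}-\gamma&1\\ \frac{\bar A-\theta A}{\xi}&\gamma-\frac{c}{\xi}\end{bmatrix}
\begin{bmatrix}h\\ \he\end{bmatrix}
+\begin{bmatrix}0\\ \frac{w}{\xi}\end{bmatrix}.
\label{eq:positive}
\end{equation}
The off-diagonal entries are nonnegative by the upper bound in~\eqref{eq:region}, and Lemma~\ref{lem:positive} yields safety.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lag}}
\label{app:lag}

\begin{proof}
Both upper bounds have the form ${c\geq\xi\gamma+\sigma A/\gamma}$, with ${\sigma=\theta}$ for~\eqref{eq:region} and ${\sigma=1}$ for~\eqref{eq:original}.
For ${A>0}$, minimizing over ${\gamma>0}$ shows that this can be met if and only if ${c\geq2\sqrt{\xi\sigma A}}$.
The lower bound forces ${A\geq\xi\amin/(\theta\Delta)>0}$.
When ${c\geq0}$, equality is allowed by taking ${B_1=c\ksf}$ and ${B_k=0}$ for ${k\in\Phi}$.
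Hence suitable gains and $\gamma$ exist if and only if:
\begin{equation*}
1-\xi\ksf\geq2\xi\sqrt{\sigma\amin/(\theta\Delta)}.
\end{equation*}
Solving this linear inequality for $\xi$ gives~\eqref{eq:newlag} and~\eqref{eq:oldlag}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:acc}}
\label{app:acc}

\begin{proof}
With the input~\eqref{eq:acc}, the term ${\xi\ksf a_1}$ in~\eqref{eq:force} becomes:
\begin{equation*}
(\xi\ksf-C_1)a_1-\sum_{k\in\Phi}C_ka_k\geq-N_2\bar a.
\end{equation*}
Then~\eqref{eq:regionacc} gives ${w\geq0}$ and ${\bar A-\theta A\geq0}$, so Lemma~\ref{lem:positive} applies to~\eqref{eq:positive} as before.
\end{proof}

\end{document}
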